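# Identifiability of Multidimensional Harmonic Retrieval via Shift-Invariance and the Implicit Function Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give elementary proofs of the uniqueness conditions of Sørensen and De Lathauwer for Multidimensional Harmonic Retrieval (MHR). We consider $R$ harmonics on an $N$-dimensional rectangular grid of $P$ points, with at least two points per dimension and an amplitude matrix of full column rank. We prove generic uniqueness for $R\leqslant P-N-1$ and generic non-uniqueness for $R\geqslant P-N+1$. A $2\times2$ determinant and the implicit function theorem replace the trisecant lemma of algebraic geometry. We also prove the deterministic condition, which is sufficient and, up to an explicit exception, necessary, without using a uniqueness theorem for tensor decompositions. An example shows that the exception can occur.**

***Index Terms*—multidimensional harmonic retrieval, Vandermonde matrix, generic uniqueness, coupled canonical polyadic decomposition.**

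## I. Introduction

Multidimensional Harmonic Retrieval (MHR) is the recovery of multivariate exponentials from samples of their linear combinations. It arises in radar, channel sounding and spectroscopy, where one needs to know whether the samples determine the exponentials.

Sidiropoulos [17] cast MHR as a constrained Canonical Polyadic Decomposition (CPD), and almost sure uniqueness results followed in [7]. Sørensen and De Lathauwer [19] obtained stronger results by using the harmonic structure of all dimensions jointly. Their two main results assume an amplitude matrix of full column rank. The first is a deterministic condition that is sufficient and, up to a stated exception, necessary [19, Theorem IV.1]. It is derived from the uniqueness theory of the coupled CPD [18]. The second is generic uniqueness of $R\leqslant P-N-1$ harmonics on an $N$-dimensional grid of $P$ points [19, Eq. (26)]. It is derived from a theorem of Domanov and De Lathauwer [5], which in turn rests on the generalized trisecant lemma [2, Proposition 2.6].

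In this paper we prove both results from linear algebra and calculus. The main simplification concerns the generic bound. A spurious harmonic in the signal subspace is described by $R+N$ unknowns. We show that these unknowns and the true generators must together satisfy $R+N+1$ independent equations. The extra equation confines the generators to a set of measure zero.

Section II presents the model and the prerequisites. Section III expresses uniqueness in terms of the signal subspace. Section IV proves the two main results and their variants. Section V compares the proofs with earlier ones and examines the exception. Section VI gives our conclusions.

*Notation:* We write $\otimes$ and $\odot$ for the Kronecker and the columnwise Kronecker product, $\mathbf e_n$ for the $n$th unit vector, and $\|\mathbf d\|_0$ for the number of nonzero entries of $\mathbf d$. The compound matrix $C_2(\mathbf B)$ contains the $2\times2$ minors of $\mathbf B$, and $\mathbf d^{(2)}$ contains the products $d_rd_s$ with $r<s$, both in lexicographic order.

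## II. Algebraic and Analytic Foundations

### A. The MHR model

Let $I_1,\dots,I_N\geqslant2$ and $P=\prod_n I_n$. We index the entries of vectors in $\mathbb C^P$ by $\alpha=(\alpha_1,\dots,\alpha_N)$ with $0\leqslant\alpha_n<I_n$. The harmonic with generators $\mathbf w\in\mathbb C^N$ is

$$\mathbf a(\mathbf w)=\bigotimes_{n=1}^N[1,w_n,\dots,w_n^{I_n-1}]^T,\qquad \mathbf a(\mathbf w)_\alpha=w_1^{\alpha_1}\cdots w_N^{\alpha_N}.$$

Its entries at $\alpha=\mathbf 0,\mathbf e_1,\dots,\mathbf e_N$ are $1,w_1,\dots,w_N$. Hence proportional harmonics are equal and have the same generators.

In matrix form, the data tensor with $R$ harmonics and $M$ snapshots is

$$\mathbf X=\sum_{r=1}^R\mathbf a(\mathbf z_r)\mathbf c_r^T=\mathbf A\mathbf C^T\in\mathbb C^{P\times M},\tag{1}$$

where $\mathbf z_r=(z_{r,1},\dots,z_{r,N})$. We call (1) *unique* if every expression of $\mathbf X$ as a sum of at most $R$ terms $\mathbf a(\mathbf w)\mathbf c^T$ consists of the $R$ terms in (1), in some order. In the terminology of [19], the MHR rank is $R$ and the Vandermonde constrained CPD is unique.

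### B. Shift-invariance

Define selection matrices by $\underline{\mathbf S}_n\mathbf v=(v_\alpha)$ and $\overline{\mathbf S}_n\mathbf v=(v_{\alpha+\mathbf e_n})$, where $\alpha$ runs over the indices with $\alpha_n\leqslant I_n-2$. Iterating $v_{\alpha+\mathbf e_n}=w_nv_\alpha$ gives the property behind ESPRIT [14]:

$$\overline{\mathbf S}_n\mathbf v=w_n\underline{\mathbf S}_n\mathbf v\ \text{ for all } n\quad\Longleftrightarrow\quad\mathbf v=\lambda\,\mathbf a(\mathbf w)\ \text{ for some }\lambda\in\mathbb C.\tag{2}$$

Following [19], put $\mathbf B^{(n)}=\underline{\mathbf S}_n\mathbf A$ and $\mathbf A^{(2,n)}=\left[\begin{smallmatrix}1&\cdots&1\\ z_{1,n}&\cdots&z_{R,n}\end{smallmatrix}\right]$. Then

$$\mathbf Y^{(n)}:=\begin{bmatrix}\underline{\mathbf S}_n\\ \overline{\mathbf S}_n\end{bmatrix}\mathbf X=(\mathbf A^{(2,n)}\odot\mathbf B^{(n)})\mathbf C^T,\qquad n=1,\dots,N.\tag{3}$$

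A family of factorizations of this shape, with arbitrary first and second factors and a common third factor, is a *coupled decomposition*. The deterministic condition involves the matrix

$$\mathbf G=\begin{bmatrix}C_2(\mathbf A^{(2,1)})\odot C_2(\mathbf B^{(1)})\\ \vdots\\ C_2(\mathbf A^{(2,N)})\odot C_2(\mathbf B^{(N)})\end{bmatrix}.\tag{4}$$

### C. Generic properties

A property is *generic* if it holds for all $\mathbf z=(\mathbf z_1,\dots,\mathbf z_R)\in\mathbb C^{RN}$ outside a set of Lebesgue measure zero. We use three standard facts; see [7] for the first and [11] for the others. Dimensions are complex.

* **(F1)** A nonzero polynomial vanishes on a closed set of measure zero. Hence a matrix with polynomial entries that has rank at least $k$ at one point has rank at least $k$ on an open set of full measure.
* **(F2)** (Implicit function theorem.) If $k$ polynomials in $q$ variables have independent gradients at a common zero, then their common zeros near that point form a manifold of dimension $q-k$.
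* **(F3)** A smooth image in $\mathbb C^q$ of a manifold of dimension less than $q$ has measure zero.

## III. Connection between Uniqueness and the Signal Subspace

Both main results will follow from the criterion below. Its sufficiency is the principle of MUSIC [15], and it appears for general structured factorizations in [5, Theorem 7] and [8, Proposition 25]. The analogous equivalence for the CPD is in [6]. We include the short proof.

**Lemma III.1.** *Let $\mathbf C$ have full column rank. Then (1) is unique if and only if, for all $\mathbf d\in\mathbb C^R$, $\lambda\in\mathbb C$ and $\mathbf w\in\mathbb C^N$,*

$$\mathbf A\mathbf d=\lambda\,\mathbf a(\mathbf w)\ \Rightarrow\ \|\mathbf d\|_0\leqslant1.\tag{5}$$

*Proof.* Assume (5). The columns of $\mathbf A$ are nonzero, so the case $\lambda=0$ shows that they are independent. Thus $\mathbf X$ has rank $R$. Any decomposition with at most $R$ terms therefore uses $R$ independent harmonics that span $\operatorname{range}(\mathbf X)=\operatorname{range}(\mathbf A)$. By (5), these are the columns of $\mathbf A$. Their independence then determines the amplitudes.

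Conversely, let $\|\mathbf d\|_0\geqslant2$, and scale $\mathbf d$ so that some $d_s=1$. Then

$$\mathbf X=(\mathbf A\mathbf d)\,\mathbf c_s^T+\sum_{r\neq s}\mathbf a(\mathbf z_r)(\mathbf c_r-d_r\mathbf c_s)^T.\tag{6}$$

If $\mathbf A\mathbf d=\lambda\mathbf a(\mathbf w)$, this is a decomposition into harmonics. It differs from (1), because $\mathbf c_r-d_r\mathbf c_s$ is not proportional to any column of $\mathbf C$ when $r\neq s$ and $d_r\neq0$. ∎

## IV. Proofs of the Uniqueness Conditions for MHR

### A. Generic conditions

Let $\mathbf D(\mathbf w)\in\mathbb C^{P\times N}$ be the Jacobian matrix of $\mathbf a(\mathbf w)$. We need only evaluate it at $(0,\dots,0)$ and $(1,\dots,1)$.

**Lemma IV.1.** *There is an open set $U\subseteq\mathbb C^{RN}$ of full measure on which*

*(a) $[\mathbf A,\mathbf D(\mathbf z_1)]$ has rank $\min(P,R+N)$;*

*(b) if $R\leqslant P-N-1$, then $[\mathbf A,\mathbf D(\mathbf z_r),\mathbf D(\mathbf z_s)]$ has rank at least $R+N+1$ for all $r\neq s$.*

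*Proof.* By (F1), one example suffices for each matrix. Distinct monomials are linearly independent, so the harmonics span $\mathbb C^P$. Hence each column of $\mathbf A$ that has not yet been fixed can be chosen to raise the rank by one, until the rank is $P$.

(a) Take $\mathbf z_1=\mathbf 0$. The columns of $[\mathbf a(\mathbf 0),\mathbf D(\mathbf 0)]$ are the $N+1$ unit vectors at the indices $\mathbf 0,\mathbf e_1,\dots,\mathbf e_N$. The remaining $R-1$ harmonics bring the rank to $\min(P,R+N)$.

(b) Take $\mathbf z_r=\mathbf 0$ and $\mathbf z_s=(1,\dots,1)$. Since $R\geqslant2$, we have $P\geqslant N+3$. So there are two indices $\alpha\neq\beta$ other than $\mathbf 0,\mathbf e_1,\dots,\mathbf e_N$, say with $\alpha_n\neq\beta_n$. In rows $\alpha$ and $\beta$ the $N+1$ unit vectors vanish, while $\mathbf a(\mathbf z_s)$ and the $n$th column of $\mathbf D(\mathbf z_s)$ give

$$\det\begin{bmatrix}1&\alpha_n\\1&\beta_n\end{bmatrix}\neq0.$$

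We thus have $N+3$ independent columns. The remaining $R-2$ harmonics bring this number to $R+N+1$. ∎

The next theorem is the generic result of [19, Section IV-A].

**Theorem IV.2.** *For generic generators and every $\mathbf C$ of full column rank, decomposition (1) is*

*(i) unique if $R\leqslant P-N-1$;*

*(ii) not unique if $R\geqslant P-N+1$.*

*In particular, both statements hold for generic generators and generic $\mathbf C$ when $M\geqslant R$.*

*Proof.* Consider the $P$ polynomial equations

$$\sum_{r=1}^Rd_r\,\mathbf a(\mathbf z_r)-\mathbf a(\mathbf w)=\mathbf 0.\tag{7}$$

(i) Let $E\subseteq\mathbb C^{RN+R+N}$ be the set of solutions $(\mathbf z,\mathbf d,\mathbf w)$ with $\mathbf z\in U$ and $\|\mathbf d\|_0\geqslant2$. By Lemma IV.1(a), $\mathbf A$ has full column rank on $U$. A violation of (5) on $U$ therefore has $\lambda\neq0$ and can be scaled to a point of $E$. It suffices to show that the projection of $E$ onto the $\mathbf z$-coordinates has measure zero.

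At a point of $E$, choose $r\neq s$ with $d_rd_s\neq0$. The Jacobian of (7) with respect to $(\mathbf d,\mathbf z_r,\mathbf z_s)$ is

$$[\mathbf A,\ d_r\mathbf D(\mathbf z_r),\ d_s\mathbf D(\mathbf z_s)].$$

By Lemma IV.1(b), some $R+N+1$ of the equations have independent gradients there. By (F2), the part of $E$ near this point lies in a manifold of dimension

$$(RN+R+N)-(R+N+1)=RN-1.$$

Countably many such neighborhoods cover $E$. By (F3), the projection of $E$ to $\mathbb C^{RN}$ has measure zero.

(ii) Fix $\mathbf z\in U$ and regard (7) as a system in $(\mathbf d,\mathbf w)$. At the solution $(\mathbf e_1,\mathbf z_1)$, its Jacobian $[\mathbf A,-\mathbf D(\mathbf z_1)]$ has rank $P$ by Lemma IV.1(a). Since $R+N>P$, (F2) gives infinitely many solutions. Only the $R$ solutions $(\mathbf e_r,\mathbf z_r)$ have $\|\mathbf d\|_0\leqslant1$, so (5) fails. ∎

### B. Deterministic conditions

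*1) Amplitude matrix of full column rank:* The following is [19, Theorem IV.1]. The exception stated there, a factor $\mathbf A^{(2,n)}$ with a zero entry, is made explicit in part (ii).

**Theorem IV.3.** *Let $\mathbf C$ have full column rank, and consider the condition*

$$\mathbf G\mathbf d^{(2)}=\mathbf 0\ \Rightarrow\ \|\mathbf d\|_0\leqslant1.\tag{8}$$

*(i) If (8) holds, then (1) is unique.*

*(ii) If (1) is unique, then (8) holds, except possibly for vectors $\mathbf d$ with $\mathbf B^{(n)}\mathbf d=\mathbf 0$ for some $n$. Each violating vector yields a second $R$-term coupled decomposition of $\mathbf Y^{(1)},\dots,\mathbf Y^{(N)}$, in which the factor replacing $\mathbf A^{(2,n)}$ has the column $[0,1]^T$.*

*Proof.* Put $\mathbf v=\mathbf A\mathbf d$ and

$$\mathbf H_n=[\underline{\mathbf S}_n\mathbf v,\ \overline{\mathbf S}_n\mathbf v]=\mathbf B^{(n)}\operatorname{diag}(\mathbf d)\,\mathbf A^{(2,n)T}.$$

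Expanding the minor of $\mathbf H_n$ in rows $i<j$ gives

$$\sum_{r<s}(z_{s,n}-z_{r,n})\big(b^{(n)}_{ir}b^{(n)}_{js}-b^{(n)}_{is}b^{(n)}_{jr}\big)d_rd_s .$$

These are exactly the entries of $\mathbf G\mathbf d^{(2)}$. As in the rank-one tests of [3], [6], it follows that

$$\mathbf G\mathbf d^{(2)}=\mathbf 0\quad\Longleftrightarrow\quad\operatorname{rank}\mathbf H_n\leqslant1\ \text{ for all }n.\tag{9}$$

(i) If $\mathbf v=\lambda\mathbf a(\mathbf w)$, then (2) and (9) give $\mathbf G\mathbf d^{(2)}=\mathbf 0$. Hence (8) implies (5).

(ii) Let $\mathbf d$ violate (8), scaled so that some $d_s=1$. If every $\mathbf H_n$ had a nonzero first column, then by (9) its second column would be a multiple $w_n$ of the first. By (2), we would have $\mathbf v=\lambda\mathbf a(\mathbf w)$, contradicting (5). Thus $\underline{\mathbf S}_n\mathbf v=\mathbf B^{(n)}\mathbf d=\mathbf 0$ for some $n$.

By (9), we can write $\mathbf H_m=\mathbf g_m\mathbf f_m^T$ for every $m$, with $\mathbf f_n=[0,1]^T$. Substituting (6) in (3) gives the second coupled decomposition,

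$$\mathbf Y^{(m)}=(\mathbf f_m\otimes\mathbf g_m)\mathbf c_s^T+\sum_{r\neq s}\big([1,z_{r,m}]^T\otimes\mathbf b_r^{(m)}\big)(\mathbf c_r-d_r\mathbf c_s)^T.\qquad∎$$

This completes the proofs of the two main results. The easily checked conditions of [19, Theorems IV.2 and IV.3] follow at once.

**Corollary IV.4.** *Let $\mathbf C$ have full column rank. Then (1) is unique in each of the following cases:*

*(a) $\mathbf G$ has full column rank.*

*(b) There is a set $S\subseteq\{1,\dots,N\}$ such that $\mathbf B^{(n)}$ has full column rank for every $n\in S$ and the $R$ tuples $(z_{r,n})_{n\in S}$ are distinct.*

*Proof.* (a) If $\mathbf G\mathbf d^{(2)}=\mathbf 0$, then $d_rd_s=0$ for all $r<s$, so (8) holds.

(b) If $\mathbf A\mathbf d=\lambda\mathbf a(\mathbf w)$, then (2) gives $\sum_r d_r(z_{r,n}-w_n)\mathbf b^{(n)}_r=\mathbf 0$. Hence $d_r\neq0$ forces $z_{r,n}=w_n$ for all $n\in S$. This is possible for at most one $r$, so (5) holds. ∎

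*2) Rank deficient amplitude matrix:* Choose positive integers with $K_n+L_n=I_n+1$. Spatial smoothing [16] maps $\mathbf X$ to the matrix $\mathbf X_{\rm SS}$ with entry $x_{\alpha+\beta,m}$ in row $\alpha$ and column $(\beta,m)$, where $0\leqslant\alpha_n<K_n$ and $0\leqslant\beta_n<L_n$. This map is linear and injective, and it acts on terms by

$$\mathbf a(\mathbf w)\mathbf c^T\mapsto\mathbf a_K(\mathbf w)\big(\mathbf a_L(\mathbf w)\otimes\mathbf c\big)^T,$$

where $\mathbf a_K$ and $\mathbf a_L$ are the harmonics on the two smaller grids. Distinct decompositions of $\mathbf X$ therefore give distinct decompositions of $\mathbf X_{\rm SS}$.

Consequently, (1) is unique whenever the factors of $\mathbf X_{\rm SS}$ satisfy Corollary IV.4. This is [19, Theorems IV.4 and IV.5]. The choice $K_n=1$ is allowed, since the deterministic sufficiency proofs do not use $I_n\geqslant2$.

### C. Generators on the unit circle

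Let $\mathbf J$ be the $P\times P$ exchange matrix. Forward-backward averaging [12] is the additive injective map $\mathbf X\mapsto[\mathbf X,\mathbf J\mathbf X^*]$. If all $|w_n|=1$, it sends $\mathbf a(\mathbf w)\mathbf c^T$ to

$$\mathbf a(\mathbf w)\Big[\mathbf c^T,\ \prod_n w_n^{1-I_n}\,\mathbf c^H\Big].$$

Suppose that the true generators have unit norm. As for spatial smoothing, the sufficient conditions may then be applied with the enlarged amplitude matrix. They give uniqueness among decompositions with unit norm generators.

The generic result also carries over to the unit circle. For this supplement we use a standard fact from field theory: if two tuples in $\mathbb C^k$ each have entries that are algebraically independent over $\mathbb Q$, then some field automorphism of $\mathbb C$ maps one to the other. It follows by extending both tuples to transcendence bases and passing to the algebraic closure [10, Chapters V and VIII].

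**Corollary IV.5.** *Let the $RN$ generators be drawn independently from distributions without atoms, for instance uniformly on the unit circle. With probability one, statements (i) and (ii) of Theorem IV.2 hold for every $\mathbf C$ of full column rank.*

*Proof.* Condition (5) is invariant under field automorphisms of $\mathbb C$, so it holds for all algebraically independent $\mathbf z$ or for none. There are countably many nonzero polynomials over $\mathbb Q$. By Fubini's theorem, each vanishes on a null set, both for Lebesgue measure and for the given distribution. Algebraically independent tuples therefore have full measure in both senses, and Theorem IV.2 decides which alternative holds. ∎

## V. Discussion

### A. Comparison with earlier proofs

Theorem IV.2(i) is an instance of the trisecant lemma, which is quoted as an external result in [5] and [8]. The proofs of that lemma known to us take one of two routes. One reduces to curves by hyperplane sections and applies the general position theorem [1], [2]. The other shows that an additional intersection point forces a dependence between tangent spaces, using generic smoothness and Terracini's lemma; see [9] for the case of three collinear points.

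Lemma IV.1(b) is an explicit form of the tangent space obstruction, and that idea is classical. Bounding an exceptional set by counting parameters is also an established technique, for the CPD [4] and in array processing [20].

The saving comes from how the two are combined. To differentiate a spurious harmonic as a function of the true generators, one must first prove that it can be chosen to vary smoothly. We instead treat $\mathbf w$ as a free variable and solve (7) for $\mathbf d$ and $N+1$ of the true generators. The relevant Jacobian does not involve $\mathbf w$, and it has the required rank at *every* point of $E$. No irreducibility, generic smoothness or dimension theory of varieties is needed.

For the deterministic condition, [19] applies a uniqueness theorem for unconstrained coupled decompositions [18] and then argues that the Vandermonde structure is preserved. In Theorem IV.3 both steps are replaced by applying (2) and (9) to the single vector $\mathbf A\mathbf d$. Coupled decompositions serve only to state the exception.

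As in [19], the value $R=P-N$ is not decided by Theorem IV.2. See [13] for a geometric study of such borderline cases.

### B. The exception in the deterministic condition

*1) It cannot be omitted:* Let $N=3$, $I_1=I_2=I_3=2$, $R=5$ and $\mathbf C=\mathbf I_5$. Take $\mathbf z_1=\mathbf 0$, and let $\mathbf z_2,\dots,\mathbf z_5$ be the four vectors in $\{\pm1\}^3$ whose entries have product one. In rows $100$, $010$, $001$ and $111$, the first column of $\mathbf A$ vanishes and the other four form a Hadamard matrix. Hence $\mathbf A$ has full column rank.

Every $\mathbf v\in\operatorname{range}(\mathbf A)$ satisfies $v_{100}=v_{011}$, $v_{010}=v_{101}$ and $v_{001}=v_{110}$. For $\mathbf v=\mathbf a(\mathbf w)$ these relations read

$$w_1=w_2w_3,\qquad w_2=w_1w_3,\qquad w_3=w_1w_2.$$

If one $w_n$ vanishes, all do. Otherwise $w_n^2=w_1w_2w_3=1$ for every $n$. So $\mathbf w$ is one of the $\mathbf z_r$, and (1) is unique by Lemma III.1.

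However, for $\mathbf d=[-4,1,1,1,1]^T$ the only nonzero entry of $\mathbf A\mathbf d$ is at index $111$. Every $\mathbf H_n$ then has a zero first column, so $\mathbf G\mathbf d^{(2)}=\mathbf 0$ and (8) fails.

*2) It is generically absent for $R\leqslant P-N-1$:* Suppose that $\mathbf G\mathbf d^{(2)}=\mathbf 0$ and put $\mathbf v=\mathbf A\mathbf d$. Reverse the index $\alpha_n$ in each dimension for which $\underline{\mathbf S}_n\mathbf v=\mathbf 0$. By (9), the resulting vector satisfies (2), with $w_n=0$ in the reversed dimensions. Thus $\mathbf A\mathbf d=\lambda\boldsymbol\Pi\mathbf a(\mathbf w)$ for one of $2^N$ permutation matrices $\boldsymbol\Pi$.

The proof of Theorem IV.2(i) uses no property of the term $\mathbf a(\mathbf w)$ in (7) other than that it is polynomial in $\mathbf w$. It therefore applies to each $\boldsymbol\Pi\mathbf a(\mathbf w)$, and shows that (8) itself holds generically when $R\leqslant P-N-1$.

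## VI. Conclusion

When the amplitude matrix has full column rank, MHR uniqueness is governed by the equation $\mathbf A\mathbf d=\lambda\mathbf a(\mathbf w)$. Eliminating $\mathbf w$ by shift-invariance gave the deterministic condition of [19], together with an exception that we showed can occur. Differentiating the equation gave generic uniqueness for $R\leqslant P-N-1$ and generic non-uniqueness for $R\geqslant P-N+1$.
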